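# Log-concave edge lengths, resistance, and the fourth root of the branching number

Claude

*Autonomous unpublished manuscript*

## Abstract

Give the edges of a network nonnegative random lengths with prescribed means and a log-concave joint distribution. By a theorem of Lovász, the expected distance between two nodes is at least the resistance between them. We ask how small the expected distance can really be.

In a network with $n$ edges it can always be brought within a factor $\sqrt{2n}$ of the resistance, and we show that the exponent $1/2$ is best possible. For the distance from the root of a tree to its set of leaves, we prove that up to a factor $n^{o(1)}$ the best choice is to color the edges and multiply the means in each color class by an independent exponential variable. From this we find the exact growth exponent for the $b$-ary tree whose edges at depth $i$ have mean $\lambda^i$, where $\lambda>1$. The resistance stays bounded if and only if $\lambda<b$, but the expected distance can be kept bounded if and only if $\lambda\le b^{1/4}$.

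## 1 Introduction

Consider a connected graph with $n$ edges and two terminals, in which edge $e$ has a random length $W_e\ge0$ with mean $w_e>0$. Let $K\subseteq\mathbb R^n_+$ consist of the vectors that majorize a convex combination of incidence vectors of paths between the terminals. Following Lovász [10], put

$$\mathcal L(K,W)=\min_{x\in K}W^{\mathsf T}x,\qquad \mathcal E(K,w)=\min_{x\in K}\sum_e w_ex_e^2 .$$

The first quantity is the distance between the terminals. The second, the *energy* of $K$, is the resistance between them when edge $e$ has resistance $w_e$. Lyons, Pemantle and Peres [13] proved

$$\mathsf E\,\mathcal L(K,W)\ge\mathcal E(K,w)\tag{1}$$

for independent exponential lengths. Lovász [10] extended (1) to all log-concave joint distributions. His proof needs only the weaker hypothesis that the survival function $\mathsf P(W\ge t)$ is log-concave, and under that hypothesis (1) cannot be improved (Example 1).

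Does log-concavity of the distribution itself give more? Let $\mathcal M(K,w)$ be the infimum of the left side of (1) over all nonnegative log-concave $W$ with mean $w$. We show that $\mathcal M$ can exceed the resistance by a factor $n^{1/2-o(1)}$, and never by more than $\sqrt{2n}$ (Proposition 2 and Corollary 8).

Our main result (Theorem 3) identifies the nearly optimal distributions for trees, where one terminal is the root and the other is formed by the leaves. Color the edges, draw one exponential variable of mean 1 for each color, and multiply each $w_e$ by the variable of its color. On every tree, and for all means, one of these distributions comes within a factor $n^{o(1)}$ of $\mathcal M$.

This lets us solve the problem asymptotically for regular trees with geometrically growing means (Theorem 4). One consequence concerns infinite trees in which all means are 1. For each $\beta>0$ there is a subdivided regular tree with $\Theta(d^\beta)$ nodes at distance $d$ from the root. Its resistance to infinity is finite as soon as $\beta>1$. However, log-concave lengths can produce an infinite path of finite length if and only if $\beta\ge4$ (Corollary 9).

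We know of no earlier bound that improves (1) for general log-concave distributions. Frieze, Vempala and Vera [7] study log-concave edge weights with a down-monotone density. They show that the probability that several given weights are all small behaves roughly as in the independent case. Their assumption excludes the strong dependence that matters here. Extremal dependence with given marginals, without log-concavity, goes back to Meilijson and Nádas [15]. For infinite paths of finite length in trees with independent lengths, see Pemantle and Peres [16] and Amini, Devroye, Griffiths and Olver [1]. The recurrence that produces the constant 4 is known from the problem of searching on a line [8, 4].

The difficulty in Theorem 3 is that a log-concave vector can have very many coordinates that are nearly equal, but not equal. Each might offer a separate chance of an extremely small value. Lemma 5 shows that such a group behaves almost like a single coordinate, even when several groups must be small at once.

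## 2 Preliminaries: log-concave distributions and energy

A random vector is *log-concave* if its distribution $\mu$ satisfies

$$\mu((1-\tau)A+\tau B)\ge\mu(A)^{1-\tau}\mu(B)^\tau\tag{2}$$

for all compact sets $A,B$ and $0<\tau<1$. Equivalently, it has a log-concave density on some affine subspace [3]. Log-concavity is preserved by products, by affine maps, and by conditioning on a closed convex set. A continuous concave function of a log-concave vector has a log-concave survival function.

Requiring a density on all of $\mathbb R^n$ would not change $\mathcal M$. Indeed, we can replace $W$ by $(1-\varepsilon)W+\varepsilon W'$, where $W'$ is independent of $W$ and has independent exponential coordinates with means $w_e$.

We use three standard facts; see [2] for the first and [11, Section 5] for the others.

**(a)** A nonnegative log-concave random variable with mean 1 has variance at most 1.

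**(b)** A log-concave random variable $X$ with standard deviation $\sigma$ satisfies $\mathsf P(|X-\mathsf EX|>a\sigma)\le2e^{1-a}$ for $a>0$.

**(c)** A log-concave vector of dimension at most $h$ with nonsingular covariance matrix $\Sigma$ has a density bounded by $A_h(\det\Sigma)^{-1/2}$, where $A_h\ge1$ depends only on $h$.

**Lemma 1** *If $X\ge0$ has a log-concave survival function, then $\mathsf P(X\le t)\,\mathsf EX\le2t$ for every $t>0$.*

**Proof.** Let $p=\mathsf P(X<t)$. Log-concavity gives $\mathsf P(X\ge at)\le(1-p)^a\le e^{-pa}$ for $a\ge1$. Integrating, we get $p\,\mathsf EX\le pt+t\le2t$. Apply this to numbers decreasing to $t$. □

The definitions of $K$, $\mathcal L$, $\mathcal E$ and $\mathcal M$ make sense with the paths replaced by any nonempty family $\mathcal H$ of nonempty subsets of $\{1,\dots,n\}$. The vector $a\in K$ of least energy is a convex combination $\sum_A\alpha_A\mathbb 1_A$ of incidence vectors of members of $\mathcal H$. By optimality, $\sum_{i\in A}w_ia_i\ge\mathcal E(K,w)$ for every $A\in\mathcal H$. The $\alpha$-average of these sums is $\mathcal E(K,w)$, so

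$$\sum_{i\in A}w_ia_i=\mathcal E(K,w)\qquad\text{whenever }\alpha_A>0.\tag{3}$$

**Example 1 Common shocks.** We use a distribution of the kind introduced by Marshall and Olkin [14]. For the sets with $\alpha_A>0$, take independent exponential variables $\eta_A$ with rates $\alpha_A$. Put $W_i=w_ia_i\min_{A\ni i}\eta_A$ if $a_i>0$, and $W_i=w_i$ otherwise. Then $\mathsf EW=w$. The nonconstant coordinates have the survival function

$$\exp\Big(-\sum_A\alpha_A\max_{i\in A}\frac{t_i}{w_ia_i}\Big),$$

which is log-concave. By (3), the set with the smallest $\eta_A$ has weight $\mathcal E(K,w)\min_A\eta_A$, and the mean of this is $\mathcal E(K,w)$. So in every network, (1) is attained by a vector with log-concave survival function. Any improvement must use (2) for sets other than orthants.

## 3 The least expected distance

Throughout, the $\xi_c$ are independent exponential variables with mean 1. A coloring $\chi$ of the edges defines the lengths

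$$W^\chi_e=w_e\,\xi_{\chi(e)}.$$

The vector $W^\chi$ is log-concave and has mean $w$. Put $\mathcal C(K,w)=\min_\chi\mathsf E\,\mathcal L(K,W^\chi)$. For every network, (1) gives

$$\mathcal E(K,w)\le\mathcal M(K,w)\le\mathcal C(K,w).\tag{4}$$

We begin with a simple bound in the opposite direction.

**Proposition 2** *For every network with $n$ edges, and more generally for every family $\mathcal H$ as above,*

$$\mathcal C(K,w)\le\sqrt{2n}\;\mathcal E(K,w).$$

A *tree network* is obtained from a finite rooted tree by identifying all leaves. Its terminals are the root and the new node. For these networks the second inequality in (4) is nearly tight.

**Theorem 3** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that for every tree network with $n$ edges and every $w>0$,*

$$\mathcal C(K,w)\le C_\varepsilon\, n^\varepsilon\,\mathcal M(K,w).$$

To describe the answer for regular trees, let $0<\beta<4$ and write $\beta=4\cos^2\theta$ with $0<\theta<\pi/2$. Define

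$$g_j=\beta^{(j+1)/2}\,\frac{\sin j\theta}{\sin\theta},\qquad r=\Big\lceil\frac\pi\theta\Big\rceil-2,\qquad G(\beta)=g_r .\tag{5}$$

An edge of a rooted tree has *depth* $i$ if it joins nodes of depths $i-1$ and $i$.

**Theorem 4** *Fix an integer $b\ge2$ and a real number $\lambda>1$, and put $\beta=\log b/\log\lambda$. Let $\mathcal M_k$ be the value of $\mathcal M$ for the complete $b$-ary tree of depth $k$ in which the edges at depth $i$ have mean $\lambda^i$. If $\beta\ge4$, then the sequence $\mathcal M_k$ is bounded. If $\beta<4$, then*

$$\mathcal M_k=\lambda^{\,k/(1+G(\beta))+o(k)}\qquad(k\to\infty).$$

The proofs are in Section 6. For comparison, the resistance of this tree is $\sum_{i=1}^k(\lambda/b)^i$. So (1) gives the exponent $\max(0,1-\beta)$, which is strictly smaller than $1/(1+G(\beta))$ for all $0<\beta<4$.

The function $G$ is piecewise polynomial, with breakpoints at the Beraha numbers $4\cos^2(\pi/m)$, $m\ge3$. Its first pieces are as follows.

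| range of $\beta$ | $G(\beta)$ |
|---|---|
| $(0,1]$ | $\beta$ |
| $[1,2]$ | $\beta^2$ |
| $[2,(3+\sqrt5)/2]$ | $\beta^3-\beta^2$ |
| $[(3+\sqrt5)/2,3]$ | $\beta^4-2\beta^3$ |

At $\beta=1,2,3$ the exponents are $1/2$, $1/5$ and $1/28$. As $\beta$ increases to 4, the exponent is of order $4^{-\pi/\sqrt{4-\beta}}$.

## 4 A small-ball lemma

The point of the next bound is that it depends neither on the dimension of $X$ nor on the sizes of the sets $F_i$.

**Lemma 5** *Let $X$ be a log-concave vector with values in a compact convex set $\Omega$. Let $R,k\ge2$ be integers and let $D\ge1$. For $1\le i\le d$, let $F_i$ be a finite set of affine functions from $\Omega$ to $[0,1]$, and let $u_i\in F_i$. Suppose that*

*(i) $|f-u_i|\le1/R$ on $\Omega$ for every $i$ and every $f\in F_i$;*

*(ii) for every nonempty $I\subseteq\{1,\dots,d\}$, the vector $(u_i(X))_{i\in I}$ has a density bounded by $D$.*

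*Put $m_i=\min_{f\in F_i}f$. Then for all $t_1,\dots,t_d\ge R^{-k}$,*

$$\mathsf P\big(m_i(X)\le t_i\text{ for all }i\big)\le(4\cdot16^dD)^k\,R^{2d}\prod_{i=1}^dt_i .$$

**Proof.** Let $\mu$ be the distribution of $X$. For $s\ge0$, put

$$A(s)=\{x\in\Omega:\ m_i(x)\le t_i+s\text{ for all }i\},\qquad I(s)=\{i:\ t_i\le s\}.$$

We claim that for $0<s\le R^{-2}$,

$$\mu(A(Rs))\ge\frac{R^{|I(s)|}}{4\cdot16^dD}\,\mu(A(s)).\tag{6}$$

We may assume that $I=I(s)$ is nonempty and that $\mu(A(s))>0$. For $\nu\in\{0,\dots,R-1\}^I$, consider the cell

$$B_\nu=\{y\in\Omega:\ \nu_i\le Ru_i(y)\le\nu_i+1\text{ for all }i\in I\}.$$

The cells cover $\Omega$, and by (ii) each has measure at most $DR^{-|I|}$. Call a cell *heavy* if its measure is at least $1/(2R^d)$. The other cells have total measure at most $1/2$, so there are at least $R^{|I|}/(2D)$ heavy cells. Select at least $R^{|I|}/(2\cdot8^dD)$ of them whose index vectors are all congruent modulo 8.

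Let $\tau=(R-1)s\le1/R$. For each selected cell put $C_\nu=(1-\tau)A(s)+\tau B_\nu$. By (2),

$$\mu(C_\nu)\ge\mu(A(s))\,(2R^d)^{-1/R}\ge2^{-d-1}\mu(A(s)).$$

Thus (6) will follow if the sets $C_\nu$ are disjoint subsets of $A(Rs)$.

Let $z=(1-\tau)x+\tau y$ with $x\in A(s)$ and $y\in B_\nu$. Evaluating at $z$ the function that attains $m_i(x)$, we get $m_i(z)\le t_i+s+\tau=t_i+Rs$. So $z\in A(Rs)$.

Now let $i\in I$. Then $m_i(x)\le2s\le4\tau/R$. Every $f\in F_i$ satisfies $f(x)\ge0$ and, by (i), $\nu_i-1\le Rf(y)\le\nu_i+2$. Hence

$$\nu_i-1\le\frac R\tau\,m_i(z)\le\nu_i+6 .$$

Two selected index vectors differ by at least 8 in some coordinate, so the sets $C_\nu$ are disjoint. This proves (6).

Apply (6) with $s=R^{-k},\dots,R^{-2}$. If $n_i$ is the number of these values with $t_i\le s$, we obtain

$$\mu(A(0))\le\mu(A(R^{-k}))\le(4\cdot16^dD)^k\prod_iR^{-n_i}.$$

Since $t_i\ge R^{-k}$, we have $t_i\ge R^{-n_i-2}$, and the lemma follows. □

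## 5 A coloring lemma

For a node $x$ of a rooted forest, let $P_x$ be the set of its ancestors, including $x$ itself.

**Lemma 6** *Let $h\ge2$ be an integer and let $n\ge n_0(h)$. Let $F$ be a rooted forest with at most $n$ nodes and with $|P_x|\le h$ for all $x$, and let $Z$ be a set of its nodes. Suppose that the numbers $t_x\in[n^{-2},1/4]$, $x\in F$, take at most $h$ different values. Let $(U_x)_{x\in F}$ be a nonnegative log-concave vector with $\mathsf EU_x=1$ and*

$$\mathsf P\big(\exists z\in Z:\ U_x\le2t_x\text{ for all }x\in P_z\big)\ge1/4 .$$

*Then there is a coloring $\chi$ of the nodes such that*

$$\mathsf P\big(\exists z\in Z:\ \xi_{\chi(x)}\le t_x\text{ for all }x\in P_z\big)\ge n^{-9/h}.$$

**Proof.** All estimates assume that $n$ is large in terms of $h$. We regard $v_x=U_x-1$ as a vector in $L^2$. By fact (a), $\|v_x\|\le1$.

Put $\Lambda=4\log n$, and let $\Omega$ be the compact convex set of all $u\in\mathbb R^F_+$ satisfying

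$$|u_x-1|\le\Lambda\|v_x\|,\qquad|u_x-u_y|\le\Lambda\|v_x-v_y\|\qquad(x,y\in F).$$

By fact (b), $\mathsf P(U\notin\Omega)\le2e/n^2\le1/8$. Call $z\in Z$ *cheap* if $U\in\Omega$ and $U_x\le2t_x$ for all $x\in P_z$. With probability at least $1/8$ some node is cheap. We remove from $Z$ the nodes that are cheap with probability zero.

*Choosing a tolerance.* Let $V_c$ be the linear span of the $v_y$ with $y\in P_c$, and let $V_c^-$ be the span of those with $y\in P_c\setminus\{c\}$. To each $z\in Z$ we associate the numbers

$$\operatorname{dist}(v_x,V_c^-)\qquad(x\in P_z,\ c\in P_x).$$

There are at most $h^2$ of them. Put $\delta_i=n^{-h^{-2i-3}}$. For each $z$, one of the disjoint intervals $(\delta_i,\delta_{i+1}]$, $0\le i\le h^2$, contains none of its numbers.

Hence we can choose one such interval $(\delta,\kappa]$ and a set $Z'\subseteq Z$ whose numbers all avoid it, so that $Z'$ contains a cheap node with probability at least $p_0=1/(8h^2+8)$. We have

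$$\delta=n^{-\alpha},\qquad\kappa=\delta^{1/h^2},$$

where $1/\alpha$ is an integer that is at least $h^3$ and is bounded in terms of $h$.

*The coloring.* Let $F'=\bigcup_{z\in Z'}P_z$. If $x\in F'$, then some $u\in\Omega$ has $u_x\le1/2$, and so $\|v_x\|\ge1/(2\Lambda)>\delta$. Let $\chi(x)$ be the first node $c$ of $P_x$, counted from the root, with $\operatorname{dist}(v_x,V_c)\le\delta$. Such a node exists because $v_x\in V_x$. Then $\operatorname{dist}(v_x,V_c^-)>\delta$, so by the choice of the interval,

$$\operatorname{dist}(v_x,V_c)\le\delta,\qquad\operatorname{dist}(v_x,V_c^-)>\kappa\qquad(x\in F',\ c=\chi(x)).\tag{7}$$

The nodes outside $F'$ get one further color, which plays no role.

*Each color behaves like one variable.* Put $M_c=\min\{U_x:\ x\in F',\ \chi(x)=c\}$ and $J_z=\chi(P_z)$. We claim that if $z\in Z'$, $J\subseteq J_z$, and $\sigma_c\ge n^{-2}$ for $c\in J$, then

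$$\mathsf P\big(U\in\Omega,\ M_c\le2\sigma_c\text{ for all }c\in J\big)\le3^{h^2}n^{8/h}\prod_{c\in J}\sigma_c .\tag{8}$$

This is trivial for empty $J$, so assume that $J\neq\emptyset$. The unit ball of $V_c$ can be covered by $(3/\delta)^h$ balls of radius $\delta$. By (7), the nodes of color $c$ can therefore be divided into at most $(3/\delta)^h$ groups, with $\|v_x-v_y\|\le4\delta$ inside each group. Choose one group for each $c\in J$. The number of choices is at most

$$(3/\delta)^{h^2}\le3^{h^2}n^{1/h}.\tag{9}$$

We apply Lemma 5 to $U$ conditioned on $\Omega$, with $R=\lfloor1/(4\delta)\rfloor$ and $k=3/\alpha$. Since $R\ge\delta^{-2/3}$, we have $R^{-k}\le n^{-2}$. The set of functions for $c\in J$ consists of the maps $u\mapsto u_x/(1+\Lambda)$ with $x$ in the chosen group. They take $\Omega$ into $[0,1]$, and they satisfy (i) for any representative $x_c$ of the group.

To check (ii), let $\emptyset\ne I\subseteq J$, and let $v'_c$ be the orthogonal projection of $v_{x_c}$ onto $V_c$. The colors in $I$ are nodes of $P_z$, so they are linearly ordered. The vectors $v'_{c'}$ for colors $c'$ preceding $c$ lie in $V_c^-$, while (7) gives $\operatorname{dist}(v'_c,V_c^-)\ge\kappa-\delta\ge\kappa/2$. Hence the exterior product of the $v'_c$, $c\in I$, has norm at least $(\kappa/2)^h$.

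All the vectors have norm at most 1. So replacing the $v'_c$ by the $v_{x_c}$, one at a time, changes the product by at most $h\delta=h\kappa^{h^2}$ in norm. The covariance matrix $\Sigma$ of $(U_{x_c})_{c\in I}$ is the Gram matrix of the $v_{x_c}$, and therefore

$$\sqrt{\det\Sigma}\ge\tfrac12(\kappa/2)^h.$$

Conditioning on $\Omega$ at most doubles a density. By fact (c), condition (ii) holds with

$$D=4A_h\big(2(1+\Lambda)/\kappa\big)^h .$$

For large $n$ we have $4\cdot16^hD\le\kappa^{-2h}$. So the factor in front of the product in Lemma 5 is at most

$$\kappa^{-2hk}\delta^{-2h}\le n^{6/h}\,n^{2/h^2}\le n^{7/h}.$$

Since $1+\Lambda\ge2$, the inequality $U_x\le2\sigma_c$ implies $U_x/(1+\Lambda)\le\sigma_c$. Summing over the choices of groups and using (9), we get (8).

*Passing to exponential variables.* We finish with a weighted second moment argument, as in Lyons [12]. Here (8) plays the part of the spread condition in [6].

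Order $Z'$ arbitrarily, and let $\pi_z$ be the probability that $z$ is its first cheap node. Then $p_0\le\sum_z\pi_z\le1$. For $c\in J_z$, put

$$\sigma_c^z=\min\{t_x:\ x\in P_z,\ \chi(x)=c\}.$$

If $z$ is cheap, then $M_c\le2\sigma^z_c$ for all $c\in J_z$. Let $E_z$ be the event that $\xi_c\le\sigma^z_c$ for all $c\in J_z$, and put

$$Y=\sum_{z\in Z'}\pi_z\frac{\mathbb 1_{E_z}}{\mathsf P(E_z)} .$$

Then $\mathsf EY\ge p_0$. Since $\mathsf P(\xi_c\le t)\ge t/2$ for $0\le t\le1$,

$$\mathsf EY^2\le\sum_{z}\pi_z\sum_{z'}\pi_{z'}\prod_{c\in J_z\cap J_{z'}}\frac2{\sigma_c^{z'}} .$$

Fix $z$, and classify the nodes $z'$ by the set $J=J_z\cap J_{z'}$ and the values $\sigma_c=\sigma_c^{z'}$, $c\in J$. There are at most $(h+1)^h$ classes. The events defining the $\pi_{z'}$ are disjoint, so the sum of $\pi_{z'}$ over a class is at most the left side of (8). Therefore

$$\mathsf EY^2\le(h+1)^h\,2^h\,3^{h^2}n^{8/h}.$$

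It follows that $\mathsf P(Y>0)\ge(\mathsf EY)^2/\mathsf EY^2\ge n^{-9/h}$. If $Y>0$, then some $E_z$ occurs, which is what we need. □

## 6 Bounds on the least expected distance: proofs

### 6.1 Proof of Proposition 2

Write $\mathcal E=\mathcal E(K,w)$, and let $a$ and $\alpha$ be as in Section 2. By (3), $w_ia_i\le\mathcal E$ for every $i$.

Draw $A_1,\dots,A_m$ independently from the distribution $\alpha$. (Sampling paths from a flow is a standard rounding device; see [5] for electrical flows.) Color $i$ by the least $j$ with $i\in A_j$, and color the remaining elements arbitrarily. Let $\xi_{j^*}$ be the smallest of $\xi_1,\dots,\xi_m$.

The index $j^*$ is uniform and independent of the sets. Given $j^*$, the variable $\xi_{j^*}$ has mean $1/m$, and every other $\xi_j$ has mean $1+1/m$. Moreover,

$$\mathsf P(i\in A_{j^*})=a_i,\qquad\mathsf P\big(i\in A_{j^*},\ \chi(i)\ne j^*\big)\le\frac{m-1}2\,a_i^2 .$$

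So the expected weight of $A_{j^*}$ is at most

$$\sum_iw_i\Big(\frac{a_i}m+\frac{m-1}2a_i^2\Big)\le\Big(\frac nm+\frac{m-1}2\Big)\mathcal E .$$

For $m=\lceil\sqrt{2n}\rceil$ this is at most $\sqrt{2n}\,\mathcal E$. Some outcome of the sets gives a coloring at least as good as the average. □

### 6.2 Proof of Theorem 3

Fix an integer $h\ge2$ with $10/h\le\varepsilon$. By (4) and Proposition 2, we may assume that $n$ is large. Let $W\ge0$ be log-concave with mean $w$. Scale both so that $\mathsf E\,\mathcal L(K,W)=1$. It suffices to prove that

$$\mathcal C(K,w)\le16h\,n^{10/h}.$$

For an edge $e$, let $S_e$ be the length of the tree path that starts at the root and ends with $e$. Put $d_e=\mathsf ES_e$ and $U_e=S_e/d_e$. The vector $U$ is log-concave.

By Markov's inequality, with probability at least $1/2$ some leaf edge has $S_e\le2$. By Lemma 1, $\mathsf P(S_e\le2)\le4/d_e$ for every edge. Hence

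$$\mathsf P\big(\text{some leaf edge }e\text{ has }d_e\le16n\text{ and }S_e\le2\big)\ge1/4.\tag{10}$$

Let $q=(16n)^{1/h}\ge4$. Say that $e$ has *level* 0 if $d_e\le q$, and level $j\ge1$ if $q^j<d_e\le q^{j+1}$. If a leaf edge has level 0, then any coloring shows that $\mathcal C(K,w)\le q$. So assume that none has.

For an edge $e$ of level between 1 and $h-1$, let $\hat e$ be the first edge of the same level on the path from the root to $e$. Ordered by ancestry, the edges $\hat e$ form the nodes of a rooted forest $F$ with $|P_x|\le h$. Put $t_x=q^{-j}$ for a node $x$ of level $j$. Let $Z$ consist of the nodes $\hat e$ for which $e$ is a leaf edge of level at most $h-1$.

If $S_e\le2$, then $U_x\le2/d_x\le2t_x$ for all $x\in P_{\hat e}$. So by (10), Lemma 6 applies and gives a coloring $\chi$ of $F$. Give each edge $e$ of level between 1 and $h-1$ the color $\chi(\hat e)$, and give all other edges a new color 0.

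With probability at least $\frac12n^{-9/h}$, we have $\xi_0\le1$ and the event in the conclusion of Lemma 6 occurs for some $z=\hat e$, where $e$ is a leaf edge. On the path to $e$, the edges of level $j$ have total mean at most $q^{j+1}$, and their common multiplier is at most $q^{-j}$. So this path has length at most $hq$. By Lemma 1,

$$\mathcal C(K,w)\le4hq\,n^{9/h}\le16h\,n^{10/h}.\qquad\square$$

### 6.3 Proof of Theorem 4

The numbers in (5) satisfy $g_0=0$, $g_1=\beta$ and $g_{j+1}=\beta(g_j-g_{j-1})$. Summing, we get

$$g_1+\dots+g_j=\beta(1+g_{j-1}).\tag{11}$$

Since $(r+1)\theta<\pi\le(r+2)\theta<2\pi$, the numbers $g_1,\dots,g_{r+1}$ are positive and $g_{r+2}\le0$. By the recurrence,

$$g_0<g_1<\dots<g_r,\qquad g_{r+1}\le g_r .$$

At a value of $\beta$ where $r$ jumps we have $g_{r+2}=0$, and so $g_{r+1}=g_r$. Thus $G$ is continuous.

The next lemma is a variant of the bound on the reach of a search strategy on a line [8, 4]. We include a short proof.

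**Lemma 7** *Let $0<\beta<4$, $a>0$, $y_0=0$ and $y_1,\dots,y_m\ge0$. If*

$$y_1+\dots+y_j-\beta y_{j-1}\le\beta a\qquad(1\le j\le m),$$

*then $y_m\le aG(\beta)$.*

**Proof.** Put $y_j=0$ for $j<0$, so that the inequality also holds for $j\le0$. For $1\le i\le r$, multiply the inequality with index $m+1-i$ by $g_i-g_{i-1}>0$, and add. The right side becomes $\beta ag_r$.

On the left, $y_m$ has coefficient $g_1=\beta$. For $1\le i<r$, the coefficient of $y_{m-i}$ is $g_{i+1}-\beta(g_i-g_{i-1})=0$. For $i=r$ it is $g_r-g_{r+1}\ge0$, and for $i>r$ it is $g_r>0$. Hence $\beta y_m\le\beta ag_r$. □

Let $\mathcal C_k$ be the value of $\mathcal C$ for the tree of Theorem 4.

*The lower bound.* Let $\beta<\gamma<4$ and $\eta=1-\beta/\gamma$. Choose a constant $a_0>0$ such that

$$b^{1-a_0}\prod_{y=1}^\infty(1+\lambda^{-\eta y})\le1/2 .$$

Let $c$ be the largest integer with

$$k-c>(c+a_0)\,G(\gamma).\tag{12}$$

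Then $c=k/(1+G(\gamma))-O(1)$, and $0<c<k$ for large $k$.

Fix any coloring. A *witness* consists of integers $0=y_0<y_1<\dots<y_j$ satisfying

$$y_1+\dots+y_j>\gamma\,(c+a_0+y_{j-1}),\tag{13}$$

together with a path from the root to depth $c+y_{j-1}+1$. We require that the edges of this path at depths $c+y_{i-1}+1$, $1\le i\le j$, have distinct colors $\chi_i$, and that $\xi_{\chi_i}\le\lambda^{-y_i}$ for each $i$.

For a given sequence satisfying (13), the expected number of witnesses is at most

$$b^{\,c+y_{j-1}+1}\,\lambda^{-(y_1+\dots+y_j)}\le b^{1-a_0}\,\lambda^{-\eta(y_1+\dots+y_j)}.$$

Summing over all sequences, we see that a witness exists with probability at most $1/2$.

Suppose that some path from the root to a leaf has length at most $\lambda^c$. Starting with $y_0=0$, let $\chi_i$ be the color of its edge at depth $c+y_{i-1}+1$, and let $c+y_i$ be the largest depth at which this color occurs on the path. Stop when $y_m=k-c$. The colors $\chi_i$ are distinct, and the edge at depth $c+y_i$ shows that $\xi_{\chi_i}\le\lambda^{-y_i}$. By (12) and Lemma 7, applied with $\gamma$ and $a=c+a_0$, inequality (13) holds for some $j\le m$. So there is a witness.

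Consequently $\mathcal C_k\ge\lambda^c/2$. The tree has fewer than $2b^k$ edges, so Theorem 3 gives

$$\mathcal M_k\ge\lambda^{\,k/(1+G(\gamma))-o(k)}.$$

Let $\gamma$ decrease to $\beta$, and use the continuity of $G$.

*The upper bounds.* Take integers $0\le\ell_0<\dots<\ell_m$ with $\ell_{m-1}<k\le\ell_m$, and numbers $t_1,\dots,t_m\in(0,1]$. Give the edges of depth at most $\ell_0$ a special color 0. Color each edge with depth in $(\ell_{j-1},\ell_j]$ by its ancestor node at depth $\ell_{j-1}$. Call such a node $x$ *open* if $\xi_x\le t_j$; this has probability at least $t_j/2$.

Let $Y$ count the leaves whose ancestors at depths $\ell_0,\dots,\ell_{m-1}$ are all open. Two independent uniform leaves share their ancestor at depth $\ell_{j-1}$ with probability $b^{-\ell_{j-1}}$. Hence

$$\frac{\mathsf EY^2}{(\mathsf EY)^2}\le Q:=1+\sum_{j=1}^m\frac{2^j\,b^{-\ell_{j-1}}}{t_1\cdots t_j}.$$

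With probability at least $1/(2Q)$, we have $Y>0$ and $\xi_0\le1$. In that case some path to a leaf has length at most $\frac\lambda{\lambda-1}\big(\lambda^{\ell_0}+\sum_j\lambda^{\ell_j}t_j\big)$. Lemma 1 gives

$$\mathcal M_k\le\mathcal C_k\le\frac{4\lambda}{\lambda-1}\,Q\,\Big(\lambda^{\ell_0}+\sum_{j=1}^m\lambda^{\ell_j}t_j\Big).\tag{14}$$

If $\beta<4$, we now put $c=k/(1+G(\beta))$ and choose

$$m=r,\qquad\ell_j=\lceil c(1+g_j)\rceil,\qquad t_j=\lambda^{-cg_j}.$$

For large $k$ the $\ell_j$ increase strictly, and $\ell_r=k$. By (11), $t_1\cdots t_j=b^{-c(1+g_{j-1})}\ge b^{-\ell_{j-1}}$, so $Q\le2^{r+1}$. Thus (14) gives $\mathcal M_k=O(\lambda^c)$.

If $\beta\ge4$, choose

$$\ell_j=\lceil2^j-(3/2)^j\rceil,\qquad t_j=2^{-j}\lambda^{-\ell_j},$$

and let $m$ be the first index with $\ell_m\ge k$. The last factor in (14) is at most 2. Summing two geometric series gives

$$4\ell_{j-1}-(\ell_1+\dots+\ell_j)\ge\tfrac12(3/2)^{j-1}-j-1 .$$

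Since $b\ge\lambda^4$, it follows that

$$Q\le1+\sum_{j=1}^\infty2^{\,j+j(j+1)/2}\,\lambda^{\,j+1-\frac12(3/2)^{j-1}}<\infty .$$

This bound does not depend on $k$, so $\mathcal M_k$ is bounded. □

## 7 Applications

For $b=\lambda=2$, the tree of Theorem 4 has $n=2^{k+1}-2$ edges and resistance $k$, while $\mathcal M_k=2^{k/2+o(k)}$. Together with Proposition 2, this determines the exponent of the largest possible loss in (1).

**Corollary 8** *Every network with $n$ edges satisfies $\mathcal M(K,w)\le\sqrt{2n}\,\mathcal E(K,w)$. There is a sequence of tree networks with $n\to\infty$ and means $w$ for which every nonnegative log-concave $W$ with mean $w$ satisfies*

$$\mathsf E\,\mathcal L(K,W)\ge n^{1/2-o(1)}\,\mathcal E(K,w).$$

Next we turn to infinite graphs. Consider nonnegative edge lengths of mean 1, every finite subfamily of which is log-concave. Say that a connected, locally finite graph *admits an explosion* if, for some such lengths, there is with positive probability an infinite path of finite total length. By (1) and Lemma 1, a graph that admits an explosion has finite resistance to infinity. The converse fails by a wide margin.

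**Corollary 9** *Let $b\ge2$, $\lambda>1$ and $\beta=\log b/\log\lambda$. In the infinite $b$-ary tree, subdivide each edge of depth $i$ into $\lceil\lambda^i\rceil$ edges. The resulting tree admits an explosion if and only if $\beta\ge4$.*

This tree has $\Theta(d^\beta)$ nodes at distance $d$ from the root, and its resistance to infinity is finite exactly when $\beta>1$.

**Proof.** Let $L_k$ be the random distance from the root to the nodes of original depth $k$.

Suppose that $\beta<4$. The total lengths of the subdivided edges of depth at most $k$ form a log-concave vector, with mean at least $\lambda^i$ at depth $i$. So $\mathsf EL_k\ge\mathcal M_k\to\infty$. By Lemma 1, $\mathsf P(L_k\le t)\to0$ for every $t$. Hence almost surely no infinite path has finite length.

Suppose that $\beta\ge4$. The coloring used for this case in Section 6.3 does not depend on $k$. Give every piece of an edge $e$ the length $\xi_{\chi(e)}$. Then $\mathsf EL_k$ is bounded, so the increasing sequence $L_k$ is almost surely bounded. König's lemma gives an infinite path of finite length. □

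The threshold 4 reflects the tree structure as well as the growth. The next example has only $\Theta(d^2)$ nodes at distance $d$.

**Example 2 The cubic lattice.** For even $j\ge0$, define a *comb of generation $j$* in $\mathbb Z^3$ for each pair of integers $(y,u)$ with $4^j\le y<2\cdot4^j$ and $0\le u<2^j$. It consists of the spine $\{u\}\times\{y\}\times[0,4^j]$ and the teeth

$$[0,8\cdot4^j]\times\{y\}\times\{z\},\qquad0\le z<4^j,\quad\lfloor z/2^j\rfloor=u .$$

For odd $j$, interchange the first two coordinates, and replace the last condition by $z\equiv u\pmod{2^j}$.

The combs are edge-disjoint, and those of generation $j$ have diameter $O(4^j)$. The heights of the teeth of such a comb correspond to at least $2^{j-1}$ values of $u$ in the next generation. So it meets at least $2^{j-1}4^{j+1}\ge8^j$ combs of that generation.

Give each comb its own color, and give the remaining edges one more. Start in the comb of generation 0. From each comb, move to the one with the smallest variable among the combs of the next generation that it meets. This walk goes to infinity, and its expected length is $O(\sum_j4^j8^{-j})<\infty$.

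Hence $\mathbb Z^d$ admits an explosion if and only if $d\ge3$. On lattices, resistance gives the correct criterion.

## 8 Concluding remarks

We have proved Theorem 3 only for tree networks. The tree structure is used in Lemma 6: each node has a single chain of ancestors, and this chain determines its color. Does the theorem hold for every network, or even for every recessive convex set in the sense of [10]? We also do not know whether the factor $n^{o(1)}$ can be replaced by a constant for trees.

## References

[1] O. Amini, L. Devroye, S. Griffiths and N. Olver: Explosion and linear transit times in infinite trees, arXiv:1411.4426.

[2] R. E. Barlow and F. Proschan: *Mathematical Theory of Reliability*, Wiley, New York, 1965.

[3] C. Borell: Convex set functions in $d$-space, *Period. Math. Hungar.* **6** (1975), 111–136.

[4] P. Bose, J.-L. De Carufel and S. Durocher: Revisiting the problem of searching on a line, arXiv:1310.1048.

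[5] P. H. Chan, L. C. Lau, A. Schild, S. C.-w. Wong and H. Zhou: Network design for $s$-$t$ effective resistance, arXiv:1904.03219.

[6] K. Frankston, J. Kahn, B. Narayanan and J. Park: Thresholds versus fractional expectation-thresholds, *Ann. of Math.* **194** (2021), 475–495.

[7] A. Frieze, S. Vempala and J. Vera: Logconcave random graphs, *Electron. J. Combin.* **17** (2010), R108.

[8] C. Hipke, C. Icking, R. Klein and E. Langetepe: How to find a point on a line within a fixed distance, *Discrete Appl. Math.* **93** (1999), 67–73.

[9] A. Prékopa: Logarithmic concave measures with application to stochastic programming, *Acta Sci. Math. (Szeged)* **32** (1971), 301–316. (The original proof of (2) for log-concave densities.)

[10] L. Lovász: Energy of convex sets, shortest paths and resistance, Technical Report MSR-TR-2000-45, Microsoft Research, 2000.

[11] L. Lovász and S. Vempala: The geometry of logconcave functions and sampling algorithms, *Random Structures Algorithms* **30** (2007), 307–358.

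[12] R. Lyons: Random walks, capacity and percolation on trees, *Ann. Probab.* **20** (1992), 2043–2088.

[13] R. Lyons, R. Pemantle and Y. Peres: Resistance bounds for first-passage percolation and maximum flow, *J. Combin. Theory* A **86** (1999), 158–168.

[14] A. W. Marshall and I. Olkin: A multivariate exponential distribution, *J. Amer. Statist. Assoc.* **62** (1967), 30–44.

[15] I. Meilijson and A. Nádas: Convex majorization with an application to the length of critical paths, *J. Appl. Probab.* **16** (1979), 671–677.

[16] R. Pemantle and Y. Peres: Domination between trees and application to an explosion problem, *Ann. Probab.* **22** (1994), 180–194.
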